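# Only Shannon Entropy Can Be Replaced by Noise: Studying Separable Regularizers Beyond the Gumbel Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online learning algorithms are usually stabilized either by regularizing the leader (FTRL) or by perturbing it (FTPL). For Shannon entropy the two coincide, since Gumbel noise reproduces exponential weights. Which other regularizers can be replaced by noise is an open question, answered so far only for particular families. We answer it for separable regularizers $\sum_i\psi(p_i)$. With four or more arms and independent noise, *the Shannon–Gumbel pair is the only one*. With arbitrarily correlated noise, every other regularizer stays a fixed distance from all FTPL rules once there are enough arms. Both conditions on the number of arms are needed; in particular, we find a second exact pair on three arms. We also close the remaining cases for the $1/2$-Tsallis entropy: no independent noise reproduces it on three arms, while an i.i.d. noise does on two.

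## 1 Introduction

In prediction with expert advice and in multi-armed bandits, a learner turns a vector $u\in\mathbb R^K$ of cumulative scores into a distribution over $K$ arms. Follow the Regularized Leader uses

$$p(u):=\arg\max_{x\in\Delta_K}\ \langle u,x\rangle-\sum_{i=1}^K\psi(x_i),\tag{1}$$

where the learning rate is absorbed into $\psi$. This family contains exponential weights, the log-barrier method, and the Tsallis entropy methods that are optimal for bandits (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021).

Follow the Perturbed Leader (Kalai and Vempala, 2005) instead draws a random vector $Z$, whose law does not depend on $u$, and plays the best perturbed score. Arm $i$ is chosen with probability

$$q_i(u):=\mathbb P\big(u_i+Z_i>u_j+Z_j\ \text{ for all } j\ne i\big).$$

The first rule is easier to analyze, while the second needs only an argmax. An identity $p=q$ provides both advantages.

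**Exact rewriting in the entropic case.** For $\psi(x)=\eta\,x\log x$, the identity holds with i.i.d. Gumbel noise of scale $\eta$ (McFadden, 1974). Yellott (1977) showed that, for $K\ge3$, no other i.i.d. noise yields this particular rule. It is also known that FTPL with a regular noise is FTRL for some implicit regularizer, which need not be separable (Hofbauer and Sandholm, 2002; Abernethy et al., 2014). The reverse problem, finding a noise for a given regularizer, is discussed by Abernethy et al. (2016) and recorded as open by Li et al. (2024).

**What happens for other regularizers?** The Williams–Daly–Zachary theorem (McFadden, 1981) reduces the existence of a noise to sign conditions on mixed derivatives of $p$. It does not say which $\psi$ satisfy them, nor when the noise can be independent. For $K\ge4$, Hofbauer and Sandholm (2002) ruled out the log-barrier, and Kim and Tewari (2019, Theorem 8) ruled out Tsallis entropy.

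On two arms, a regularizer only prescribes the law of $Z_1-Z_2$. Kim and Tewari (2019) studied this law for Tsallis entropy. Lee et al. (2025) found numerical evidence that, for the exponent $1/2$, it comes from a symmetric i.i.d. noise with polynomial tails.

**Contributions.** We treat all separable regularizers at once, with no assumption on the density or moments of the noise.

- For $K\ge4$ and independent noise, $p=q$ forces Shannon entropy and Gumbel noise (Theorem 3.2). This fails for $K=3$ (Proposition 3.3).
- For arbitrary noise, every other regularizer is bounded away from all FTPL rules once $K\ge K_0(\psi)$ (Theorem 4.2). No single $K_0$ works for all $\psi$ (Proposition 4.3).
- The $1/2$-Tsallis entropy is reproduced by independent noise if and only if $K=2$ (Section 5).

**Notations.** We write $\Delta_K$ for the simplex and $\partial_j$ for $\partial/\partial u_j$. The number of arms in $p(u)$ is the length of $u$, always at least two. Gumbel laws have distribution functions $\exp(-e^{-(z-\mu)/\eta})$. The Fourier transform is $\hat f(t)=\int e^{itz}f(z)\,dz$.

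## 2 Preliminaries

The following assumption is in force throughout.

**Assumption 2.1.** The function $\psi:[0,1]\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous. On $(0,1)$ it is finite and $C^2$, with $\psi''>0$.

We call $\psi$ *entropic* if it equals $\eta\,x\log x$ plus an affine function, for some $\eta>0$. Let $g$ be the inverse of $\psi'$, extended by $0$ below the range of $\psi'$ and by $1$ above it. The solution of (1) is

$$p_i(u)=g(u_i-\nu),\qquad\text{where }\nu\text{ solves }\sum_i g(u_i-\nu)=1.\tag{2}$$

Call $u$ *interior* if every $p_i(u)$ lies in $(0,1)$. Each positive $x\in\Delta_K$ arises from the interior point $u_i=\psi'(x_i)$, with $\nu=0$. Put $w:=1/\psi''$. By the implicit function theorem, $p$ is $C^1$ near interior points, and

$$-\partial_jp_i=\frac{w_iw_j}{W}\quad(i\ne j),\qquad w_i:=w(p_i),\quad W:=\sum_l w_l.\tag{3}$$

We measure the discrepancy between the two rules by

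$$\operatorname{err}(\psi,Z):=\sup_{u\in\mathbb R^K}\max_i|q_i(u)-p_i(u)|,$$

and say that $Z$ *implements* $\psi$ if it is zero. Tie-breaking cannot reduce this error. Indeed, any tie-broken version $\tilde q$ satisfies $\tilde q_i(u-\delta e_i)\le q_i(u)\le\tilde q_i(u)$ for all $\delta>0$, and $p$ is continuous.

**Reduction to fewer arms.** Sending a score to $-\infty$ removes that arm from both rules. This gives the next proposition, proved in Appendix A.1.

**Proposition 2.2.** *For every set $A$ of at least two arms, $\operatorname{err}(\psi,(Z_i)_{i\in A})\le\operatorname{err}(\psi,Z)$.*

**Using the reduction to reject candidates.** Both main arguments write a combination of FTPL probabilities, or of their derivatives, as the integral of a square. Separability makes that combination vanish, which forces two functions to be proportional. Robin et al. (2026) also test equivalence to a regularizer through the equality case of the Cauchy–Schwarz inequality, applied there to gradients of an adversarial risk.

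## 3 Rejecting independent noise by alignment

By (3), the off-diagonal entries of the FTRL Jacobian come from a matrix of rank one. For independent noise, the same entries are inner products.

**Proposition 3.1 (Independence implies a Gram structure).** *Suppose that independent $Z_1,\dots,Z_4$ implement $\psi$. There is a bounded, locally absolutely continuous $F:\mathbb R\to\mathbb R$, with $F(-\infty)=0$, $F(+\infty)=1$ and $f:=F'\in L^2$, such that at every interior $u$,*

$$-\partial_jp_i(u)=\int f(z-u_i)\,f(z-u_j)\prod_{l\ne i,j}F(z-u_l)\,dz\qquad(i\ne j).\tag{4}$$

*Moreover, if $\hat f$ is nonzero almost everywhere, each $Z_i$ has distribution function $F$.*

For i.i.d. noise with a smooth density, (4) follows by differentiating $q$. Appendix A.2 derives it without assuming a density or a common law.

### 3.1 Rejection on four or more arms

**Theorem 3.2.** *Let $K\ge4$. Independent variables $Z_1,\dots,Z_K$ implement $\psi$ if and only if $\psi$ is entropic with some coefficient $\eta$ and the $Z_i$ share one Gumbel law of scale $\eta$.*

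The idea is to restrict to scores in which every arm has a twin. The complete proof is in Appendix A.4.

> *Proof sketch.* At $u=(s,s,0,0)$, three of the entries (4) are the squared norms and the inner product of $f(z-s)F(z)$ and $f(z)F(z-s)$. By (3), they achieve equality in Cauchy–Schwarz, so the two functions are proportional. Hence small translates of $F$ are powers of $F$, which characterizes Gumbel laws.

### 3.2 A second exact pair on three arms

Yellott's theorem needs only three arms. Theorem 3.2, in which the regularizer is also unknown, needs four.

**Proposition 3.3.** *Let $G_1,G_2,G_3$ be independent standard Gaussians. On three arms, $Z_i=\log G_i^2$ implements the non-entropic regularizer defined by $\psi'(x)=\log\tan(\pi x/2)$.*

*Proof.* Put $y_i=e^{u_i}$, $a=\sqrt{y_1/y_2}$ and $b=\sqrt{y_1/y_3}$. Arm 1 wins when $|G_2/G_1|<a$ and $|G_3/G_1|<b$. The pair of ratios has density $(2\pi)^{-1}(1+s^2+t^2)^{-3/2}$. Integrating over the rectangle gives

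$$q_1(u)=\frac2\pi\arctan\frac{ab}{\sqrt{1+a^2+b^2}}=\frac2\pi\arctan\frac{y_1}{\sqrt{y_1y_2+y_1y_3+y_2y_3}}.$$

The last denominator is symmetric in the arms. So $q$ has the form (2), with $g(x)=\frac2\pi\arctan e^x$. ∎

## 4 Rejecting correlated noise by splitting arms

For correlated noise, (4) is unavailable. We use replicated arms instead, a device also found in Yellott (1977). By (2), replacing one arm of probability $x$ by $k$ arms of probability $x/k$ leaves all other probabilities unchanged. We show that under FTPL this replacement must remain nearly invisible when another score changes.

For an integer $k\ge2$, $x\in(0,\tfrac12)$ and $v\in\mathbb R$, set

$$o=\psi'(1-2x),\qquad a=\psi'(x),\qquad b=\psi'(x/k),$$

and define the *splitting defect*

$$D(k,x,v):=p_1(o,v,a)-p_1(o,v,\underbrace{b,\dots,b}_{k}).$$

**Proposition 4.1 (Noise implies a small defect).** *Let $n\ge1$ and $K\ge2+(k+1)n$. For any random $Z\in\mathbb R^K$, with $\varepsilon=\operatorname{err}(\psi,Z)$,*

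$$|D(k,x,v)|\le2\varepsilon+\sqrt{4\varepsilon+1/n}.$$

*Proof.* Give arm 1 the score $o$ and arm 2 the score $v$. Among the other arms, form $n$ single arms of score $a$ and $n$ disjoint blocks of $k$ arms of score $b$. After perturbation, let $C$ indicate that arm 1 beats arm 2. Let $A_i$ indicate that it beats the $i$-th single arm, and $B_i$ that it beats the whole $i$-th block.

FTRL gives arm 1 probability $1-2x$ against two singles, against a single and a block, and against two blocks, since $\nu=0$ solves (2) in all three cases. By Proposition 2.2, for $i\ne j$, each of $\mathbb E A_iA_j$, $\mathbb E A_iB_j$ and $\mathbb E B_iB_j$ is within $\varepsilon$ of $1-2x$. Hence

$$\mathbb E(A_i-B_i)(A_j-B_j)\le4\varepsilon.$$

The average $M=\frac1n\sum_i(A_i-B_i)$ therefore satisfies $\mathbb EM^2\le4\varepsilon+1/n$. Proposition 2.2 also gives $|\mathbb E[CM]-D(k,x,v)|\le2\varepsilon$. Finally, $|\mathbb E[CM]|\le(\mathbb EM^2)^{1/2}$. ∎

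### 4.1 Rejection on many arms

**Theorem 4.2.** *If $\psi$ is not entropic, there are $K_0<\infty$ and $\varepsilon_0>0$ such that*

$$\operatorname{err}(\psi,Z)\ge\varepsilon_0\qquad\text{for every }K\ge K_0\text{ and every random }Z\in\mathbb R^K.$$

*In particular, $\psi$ can be implemented for every number of arms if and only if it is entropic.*

Rescaling $u$ and $Z$ shows that the constants do not depend on the learning rate. The complete proof is in Appendix A.5.

> *Proof sketch.* By Proposition 4.1, one nonzero defect suffices. If all defects vanish, differentiating in $v$ shows that $x\psi''(x)$ is unchanged by $x\mapsto x/k$. So $\psi$ is entropic on $(0,\frac12)$. Splitting an arm of probability above $\frac12$ in two extends this to $(0,1)$.

### 4.2 The number of arms must depend on the regularizer

**Proposition 4.3.** *For every $K$, some non-entropic $\psi$ is implemented on $K$ arms by a random vector $Z$.*

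The proof, also in Appendix A.5, slightly deforms exponential weights. Fudenberg et al. (2015) make related comparisons of the two models on finite choice sets. For $K\ge4$, Theorem 3.2 shows that the coordinates of this noise must be dependent.

## 5 Locating the threshold for Tsallis entropy

For $\alpha\in[0,1)$, let $\psi_\alpha''(x)=x^{\alpha-2}$. Up to scale and affine terms, this is the $\alpha$-Tsallis regularizer, or the log-barrier when $\alpha=0$.

**Proposition 5.1.** *On three arms, $\psi_\alpha$ is implemented by some noise, but by no independent noise. On four or more arms, it is implemented by no noise.*

The last assertion is the obstruction of Hofbauer and Sandholm (2002) and Kim and Tewari (2019), and existence on three arms follows from the classical sign test. The new part is the rejection of independence on three arms. Independent noise makes the events "1 beats 2" and "1 beats 3" positively correlated, which $\psi_\alpha$ violates. Appendix A.6 proves all three claims.

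On two arms the answer is positive, confirming the numerical observation of Lee et al. (2025).

**Theorem 5.2.** *On two arms, $\psi(x)=-2\sqrt x$ is implemented by i.i.d. symmetric noise. The noise can be chosen as a Gaussian scale mixture with $\mathbb P(Z_1>z)\sim\frac12z^{-2}$ as $z\to\infty$.*

The complete proof is in Appendix A.7.

> *Proof sketch.* We write the required law of $Z_2-Z_1$ as a centered Gaussian with an explicit random variance $V$. A criterion of Bondesson (1992) shows that $V$ is infinitely divisible. Splitting $V$ into two i.i.d. summands splits the Gaussian.

The question of whether FTPL can reproduce the $1/2$-Tsallis rule thus has a complete answer.

| Noise | $K=2$ | $K=3$ | $K\ge4$ |
|---|---|---|---|
| independent | yes, even i.i.d. | no | no |
| arbitrary | yes | yes | no |

## 6 Relaxing and Avoiding Exact Equivalence

The Gumbel trick has no analogue for another separable regularizer that works for every number of arms. Two relaxations remain available.

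**Relaxing equivalence: noise that sees the scores.** It is not enough to let each arm's noise depend on its own score. Propositions 2.2 and 4.1, and hence Theorem 4.2, hold with the same proofs if $u_i+Z_i$ is replaced by any real random index $h_i(u_i,\omega)$ that tends to $-\infty$ with $u_i$. Li et al. (2024), building on Natarajan et al. (2009), recover separable FTRL by letting the joint law of the noise depend on the whole vector $u$. Theorem 4.2 shows that some dependence on the other arms' scores is necessary.

**Avoiding equivalence: matching regret only.** Our results concern sampling probabilities and give no regret lower bound. Fréchet noise, for instance, attains the optimal order of bandit regret without reproducing the Tsallis rule (Honda et al., 2023).

We have not classified all exact pairs on two or three arms, nor treated regularizers that differ between arms.

## A Proofs

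### A.1 Proof of Proposition 2.2: reduction to fewer arms

Fix $u_A$ and let $u_j\to-\infty$ for $j\notin A$. For $i\in A$, dominated convergence shows that $q_i(u)$ tends to the probability that $i$ beats the other arms of $A$.

In (2), some arm has probability at least $1/K$, which bounds $\nu$ from above. Some arm of $A$ has probability at most $1/2$, which bounds $\nu$ from below. Thus $p_j(u)\to0$ for $j\notin A$, and every limit point of $\nu$ solves (2) for $u_A$. Hence $p_i(u)\to p_i(u_A)$ for $i\in A$, and the error bound passes to the limit. ∎

### A.2 Proof of Proposition 3.1: Gram structure

We identify the noise from its differences, as in Kotlarski (1967), while allowing the characteristic functions $\varphi_j$ of the $Z_j$ to vanish.

**Step 1: a common transform.** The function $q_1=p_1$ determines the law of $(Z_j-Z_1)_{j\ge2}$. Since $p$ is symmetric, every permutation of $Z$ also implements $\psi$, and so has the same law of differences. Therefore, on $\Sigma=\{\xi\in\mathbb R^4:\sum_j\xi_j=0\}$, the product $\prod_j\varphi_j(\xi_j)$ is unchanged when the functions $\varphi_j$ are permuted.

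Taking $\xi=(t,-t,0,0)$ shows that $\chi:=\varphi_i\overline{\varphi_j}$ does not depend on the pair $i\ne j$. Let $S=\{\chi\ne0\}$, an open symmetric set containing $0$. On $S$, the four functions are nonzero and equal. Off $S$, at most one is nonzero. Put $\varphi=\varphi_1\mathbf 1_S$, so that $\chi=|\varphi|^2$. We claim that

$$\prod_j\varphi_j(\xi_j)=\prod_j\varphi(\xi_j)\qquad\text{on }\Sigma.\tag{5}$$

If the left side is nonzero, permuting the functions shows that all of them are nonzero at each $\xi_j$. Then every $\xi_j$ lies in $S$, and the two sides agree. If the left side is zero, some $\xi_j$ lies outside $S$, and the right side vanishes too.

**Step 2: construction of $F$.** Let $\gamma_\epsilon$ be the centered Gaussian density of variance $\epsilon$. By Proposition 2.2, $\mathbb P(Z_2-Z_1<x)=p_1(x,0)$, which is $C^1$ near $0$. Hence

$$\int\chi(t)e^{-\epsilon t^2/2}\,dt=2\pi\,\mathbb E\,\gamma_\epsilon(Z_2-Z_1)$$

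stays bounded as $\epsilon\to0$. By monotone convergence, $\varphi\in L^2$. Let $f\in L^2$ be the real function with $\hat f=\varphi$.

The function $(\varphi(t)-\varphi_1(t))/(-it)$ vanishes near $0$ and is $O(1/|t|)$, so it is the transform of a real $E\in L^2$. Let $F_1$ be the distribution function of $Z_1$. Then $F:=F_1+E$ has distributional derivative $f$. Choose its locally absolutely continuous version, which is uniformly continuous because $f\in L^2$. Uniform continuity and $F-F_1\in L^2$ force $F(-\infty)=0$ and $F(+\infty)=1$. In particular, $F$ is bounded.

If $\hat f\ne0$ almost everywhere, then $\varphi_j=\hat f$ almost everywhere for each $j$. This proves the last assertion of the proposition.

**Step 3: the formula.** Let $f_j^\epsilon$ and $F_j^\epsilon$ be the density and distribution function of $Z_j+\sqrt\epsilon\,G_j$, with $G$ an independent standard Gaussian vector. Put $f^\epsilon=f*\gamma_\epsilon$ and $F^\epsilon=F*\gamma_\epsilon$.

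For functions $a_j$ with transforms in $L^1\cap L^\infty$, Parseval's identity gives

$$\int\prod_{j=1}^4a_j(z-u_j)\,dz=(2\pi)^{-3}\int_\Sigma e^{i\langle\xi,u\rangle}\prod_j\hat a_j(\xi_j)\,d\xi_1d\xi_2d\xi_3 .$$

So (5) implies $\int\prod_jf_j^\epsilon(z-u_j)\,dz=\int\prod_jf^\epsilon(z-u_j)\,dz$. Integrate the third and fourth scores over $[u_3,T]\times[u_4,T]$ and let $T\to\infty$. The product of the first two factors is integrable, so dominated convergence yields

$$\begin{aligned}&\int f_1^\epsilon(z-u_1)f_2^\epsilon(z-u_2)F_3^\epsilon(z-u_3)F_4^\epsilon(z-u_4)\,dz\\&\qquad=\int f^\epsilon(z-u_1)f^\epsilon(z-u_2)F^\epsilon(z-u_3)F^\epsilon(z-u_4)\,dz.\end{aligned}$$

The left side equals $-\partial_2\,\mathbb E\,p_1(u+\sqrt\epsilon\,G)$. It tends to $-\partial_2p_1(u)$, since $p_1$ is bounded and is $C^1$ near $u$. On the right, $f^\epsilon\to f$ in $L^2$ and $F^\epsilon\to F$ uniformly. This proves (4) for the pair $(1,2)$, and the symmetry of $p$ gives the other pairs. ∎

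### A.3 Technical lemmas

Both lemmas are known, and we include their proofs for completeness. The first is the sufficiency part of the Williams–Daly–Zachary theorem.

**Lemma A.1.** *Suppose that every $u\in\mathbb R^K$ is interior, that $p$ is smooth, and that $\rho:=(-1)^{K-1}\partial_2\cdots\partial_Kp_1\ge0$. Then some noise implements $\psi$ on $K$ arms.*

*Proof.* By (3), $p$ is a gradient, so $\rho=(-1)^{K-1}\big(\prod_{j\ne i}\partial_j\big)p_i$ for every $i$. By (2), $p_i\to0$ when any other score tends to $+\infty$. Repeated integration therefore expresses $p_i(u)$ as the integral of $\rho(v)$ over $\{v_j>u_j\text{ for }j\ne i\}$, with $v_i=u_i$ fixed.

The function $\rho$ is invariant under common shifts, so it is a density on $\mathbb R^K/\mathbb R\mathbf 1$. The Lebesgue measures obtained by fixing different coordinates agree on this quotient. Thus $p_i(u)$ is the mass of the cone $\{v:u_i-v_i>u_j-v_j\text{ for all }j\ne i\}$. These cones partition the quotient up to a null set, so the total mass is one. Draw $V$ from $\rho$, normalized by $V_K=0$, and take $Z=-V$. ∎

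A function $h:(0,\infty)\to(0,\infty)$ is *hyperbolically completely monotone* (HCM) if, for each $s>0$, the product $h(st)h(s/t)$ is a completely monotone function of $t+1/t$. Directly from the definition, this class contains all powers and $e^{-x}$. It is closed under products, rescaling of the argument, and $x\mapsto1/x$. We use the following result.

**Theorem (Bondesson, 1992, Theorem 5.1.2).** *A law on $(0,\infty)$ with an HCM density is infinitely divisible.*

The next lemma is also due to Bondesson (1992); see Behme and Bondesson (2017).

**Lemma A.2.** *Let $m>0$ be bounded and vanish at $+\infty$, with $\sigma\mapsto m(e^\sigma)$ log-concave. If $L(Y)=\int_0^\infty\frac{m(y)}{y+Y}\,dy$ is finite for $Y>0$, then $L$ is HCM.*

*Proof.* Substituting $(y,y')=(rv,r/v)$ gives

$$L(st)L(s/t)=\iint\frac{m(rv)\,m(r/v)}{(rv+st)(r/v+s/t)}\;2r\,dr\,\frac{dv}v .$$

For fixed $r$, the numerator is an even log-concave function of $\log v$ that vanishes at infinity. It is therefore a positive mixture of indicators of intervals $(1/b,b)$ with $b>1$. With $\zeta=t+1/t$, direct integration gives, for $r\ne s$,

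$$\int_{1/b}^b\frac{dv/v}{(rv+st)(r/v+s/t)}=\frac1{r^2-s^2}\log\frac{r^2b^2+s^2+rsb\,\zeta}{r^2+s^2b^2+rsb\,\zeta}.$$

This equals

$$\int_0^1\frac{(b^2-1)\,d\theta}{\theta(r^2b^2+s^2)+(1-\theta)(r^2+s^2b^2)+rsb\,\zeta},$$

which is completely monotone in $\zeta$. Positive mixtures preserve complete monotonicity. ∎

### A.4 Proof of Theorem 3.2: rejection of independent noise

Sufficiency is the Gumbel-max identity. For necessity, Proposition 2.2 lets us treat each set of four arms separately, so assume $K=4$. Take $F$ and $f$ from Proposition 3.1.

For small $s>0$, the point $u=(s,s,0,0)$ is interior, with $w_1=w_2$ and $w_3=w_4$. Define

$$A(z)=f(z-s)F(z),\qquad B(z)=f(z)F(z-s).$$

Comparing (3) and (4) for the pairs $(1,2)$, $(3,4)$ and $(1,3)$ gives, in $L^2(\mathbb R)$,

$$\|A\|^2=\frac{w_1^2}W,\qquad\|B\|^2=\frac{w_3^2}W,\qquad\langle A,B\rangle=\frac{w_1w_3}W .$$

Hence $\|w_3A-w_1B\|^2=0$. That is, $A=\kappa(s)B$ almost everywhere, with $\kappa(s)=w_1/w_3>0$.

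Let $(z_0,\infty)$ be the largest half-line on which $F>0$. For almost every $z>z_0+s$, we have $(\log F)'(z-s)=\kappa(s)(\log F)'(z)$. Since $F(+\infty)=1$, integration gives

$$F(z-s)=F(z)^{\kappa(s)}\qquad(z>z_0+s).$$

If $z_0$ were finite, letting $z\downarrow z_0+s$ would give $0=F(z_0+s)^{\kappa(s)}>0$. So $z_0=-\infty$.

The function $H=-\log F$ thus satisfies $H(z-s)=\kappa(s)H(z)$ for all $z$ and all small $s>0$. Its sign is constant, and it is positive because $H(-\infty)=+\infty$. The continuous function $\log H$ has increments that do not depend on $z$, so it is affine. Its slope is negative, say $-1/\eta$.

Therefore $F$ is a Gumbel distribution function. Its characteristic function $e^{i\mu t}\Gamma(1-i\eta t)$ never vanishes, so every $Z_i$ has law $F$ by Proposition 3.1.

It follows that $p_1/p_2=e^{(u_1-u_2)/\eta}$. Evaluating at $u_i=\psi'(x_i)$ gives

$$\psi'(x_1)-\eta\log x_1=\psi'(x_2)-\eta\log x_2$$

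whenever $x_1,x_2>0$ and $x_1+x_2<1$. Any two points of $(0,1)$ can be compared with a common small point, so $\psi'-\eta\log$ is constant. ∎

### A.5 Proofs of Theorem 4.2 and Proposition 4.3: correlated noise

**Proof of Theorem 4.2.** We first show that $D\equiv0$ forces $\psi$ to be entropic.

At $v=a$, both score vectors in the definition of $D$ are interior, with $\nu=0$. By (3), the equation $\partial_vD=0$ reads

$$\frac{w(1-2x)\,w(x)}{w(1-2x)+2w(x)}=\frac{w(1-2x)\,w(x)}{w(1-2x)+w(x)+k\,w(x/k)} .$$

So $w(x)=k\,w(x/k)$. In other words, $\theta(x):=x\psi''(x)$ satisfies $\theta(x)=\theta(x/k)$ for all $x<\frac12$ and $k\ge2$.

If $x,x'\in(0,\frac12)$ have a rational ratio, then $x/k=x'/k'$ for some $k,k'\ge2$, and so $\theta(x)=\theta(x')$. By continuity, $\theta$ equals a constant $\eta$ on $(0,\frac12]$. After adding a linear function to $\psi$, we have $\psi'=\eta\log$ there.

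Now fix $y\in(\frac12,1)$. Put $c=(1-y)/2$ and $\lambda=2y+c$. Take $k=2$, $x=y/\lambda$ and $v=o$. Both $x$ and $1-2x=c/\lambda$ are below $\frac12$, so

$$o=\eta\log\frac c\lambda,\qquad a=\eta\log\frac y\lambda,\qquad b=\eta\log\frac y{2\lambda}.$$

With $\nu=-\eta\log\lambda$, equation (2) gives $p(o,o,b,b)=(c,c,y/2,y/2)$. Since $D=0$, it follows that $p(o,o,a)=(c,c,y)$. Therefore

$$\psi'(y)-\psi'(c)=a-o=\eta\log(y/c).$$

Thus $\psi'(y)=\eta\log y$, and $\psi$ is entropic.

A non-entropic $\psi$ consequently has a defect with $|D(k,x,v)|=\delta\in(0,1]$. Set

$$n=\lceil8/\delta^2\rceil,\qquad K_0=2+(k+1)n,\qquad\varepsilon_0=\delta^2/32.$$

If $K\ge K_0$ and $\operatorname{err}(\psi,Z)<\varepsilon_0$, Proposition 4.1 gives $\delta\le\delta^2/16+\delta/2$, which is false. ∎

**Proof of Proposition 4.3.** For $\beta\ge0$, let $\psi'$ be the inverse of $x\mapsto e^x+\beta e^{2x}$, restricted to $(0,1)$. This regularizer satisfies Assumption 2.1, and it is not entropic when $\beta>0$. With $s_i=e^{u_i}/\sum_le^{u_l}$, the solution of (2) is

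$$p_i=s_i(\tau+\beta\tau^2s_i),\qquad\tau=\frac2{1+\sqrt{1+4\beta\|s\|_2^2}} .$$

On functions of $s$, the derivative $\partial_j$ acts as $s_j(\partial_{s_j}-\sum_ls_l\partial_{s_l})$. By induction,

$$\partial_2\cdots\partial_jp_1=s_1\cdots s_j\,H_j(\beta,s),$$

where $H_1=\tau+\beta\tau^2s_1$ and

$$H_j=-(j-1)H_{j-1}+\partial_{s_j}H_{j-1}-\sum_ls_l\,\partial_{s_l}H_{j-1}.$$

These functions are smooth on a neighborhood of $[0,1]\times\Delta_K$. Since $H_1(0,\cdot)=1$, we get $(-1)^{K-1}H_K(0,\cdot)=(K-1)!$. By compactness, $(-1)^{K-1}H_K(\beta,\cdot)>0$ on $\Delta_K$ for small $\beta>0$. Lemma A.1 applies. ∎

### A.6 Proof of Proposition 5.1: Tsallis entropy on three or more arms

Write $\psi=\psi_\alpha$. Every $u$ is interior, since $\psi'(0^+)=-\infty$, and $p$ is smooth.

**No independent noise on three arms.** Suppose that one exists. For small $x>0$, put

$$t=\psi'(1-x)-\psi'(x),\qquad t'=\psi'\big((1-x)^2\big)-\psi'(x-x^2/2).$$

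Then $p_1(t,0)=1-x$ and $p_1(t',0,0)=(1-x)^2$.

The functions $h_j(z)=\mathbb P(Z_j<z+t)$ are nondecreasing. Independence, Chebyshev's association inequality and Proposition 2.2 give

$$p_1(t,0,0)=\mathbb E\,h_2(Z_1)h_3(Z_1)\ge\mathbb E\,h_2(Z_1)\;\mathbb E\,h_3(Z_1)=(1-x)^2 .$$

Since $p_1(\cdot,0,0)$ is strictly increasing, $t\ge t'$. Equivalently,

$$\psi'(x)-\psi'(x-x^2/2)\le\psi'(1-x)-\psi'\big((1-x)^2\big).$$

The left side is at least $\frac{x^2}2\psi''(x)=\frac12x^\alpha$, while the right side is $O(x)$. As $\alpha<1$, this fails for small $x$.

**Arbitrary noise.** Put $r_i=w'(p_i)=(2-\alpha)p_i^{1-\alpha}>0$. Differentiating (3), with $\partial_j\nu=w_j/W$, gives

$$\partial_2\partial_3p_1=\frac{w_1w_2w_3}{W^2}\Big(r_1+r_2+r_3-\sum_{l=1}^K\frac{w_l}Wr_l\Big).$$

For $K=3$ the bracket is positive, and Lemma A.1 provides a noise.

For $K=4$ and $p=(x,x,x,1-3x)$, the bracket tends to $-(2-\alpha)$ as $x\to0$. For any noise, however, a mixed second difference of $q_1$ in $(u_2,u_3)$ is the probability of an event, and so is nonnegative. Thus no noise works on four arms. Proposition 2.2 extends this to all $K\ge4$. ∎

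### A.7 Proof of Theorem 5.2: Tsallis entropy on two arms

Let $X$ have distribution function $P(x)=p_1(x,0)$. We need i.i.d. $Z_1,Z_2$ such that $Z_2-Z_1$ has the law of $X$.

**Step 1: the density.** By (2), $x=(1-P)^{-1/2}-P^{-1/2}$. Put $s=\sqrt{P(1-P)}$ and $R=\sqrt{1+x^2}$. Then $x^2=s^{-2}-2s^{-1}$, so $s=1/(1+R)$. Also,

$$\frac{dx}{dP}=\frac{P^{3/2}+(1-P)^{3/2}}{2s^3}=\frac{(1-s)\sqrt{1+2s}}{2s^3}.$$

With $\omega(c)=\sqrt{(3-c)/(c-1)}$, it follows that

$$P'(x)=\frac2{R\,(1+R)^{3/2}(3+R)^{1/2}}=\frac2\pi\int_1^3\frac{\omega(c)\,dc}{R\,(R+c)^2}.\tag{6}$$

The second equality is the beta integral

$$A^{-1/2}B^{-3/2}=\frac2\pi\int_0^1\frac{t^{-1/2}(1-t)^{1/2}}{(tA+(1-t)B)^2}\,dt,$$

with $A=3+R$, $B=1+R$ and $c=1+2t$.

**Step 2: a Gaussian scale mixture.** We use the identity

$$\frac{e^{-\tau R}}R=\int_0^\infty(\pi Y)^{-1/2}e^{-YR^2-\tau^2/(4Y)}\,dY$$

for both $R$ and $c$. Integrating in $\tau$ gives

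$$\frac1{R(R+c)^2}=c\int_0^\infty\tau\,\frac{e^{-\tau R}}R\,\frac{e^{-\tau c}}c\,d\tau=\frac{2c}\pi\iint\frac{\sqrt{yY}}{y+Y}\,e^{-YR^2-yc^2}\,dy\,dY .$$

All integrands are positive. Substituting into (6) and using $R^2=1+x^2$, we obtain

$$P'(x)=\frac4{\pi^2}\int_0^\infty\sqrt Y\,e^{-Yx^2}\,e^{-Y}L(Y)\,dY,$$

where

$$L(Y)=\int_0^\infty\frac{m(y)}{y+Y}\,dy,\qquad m(y)=\sqrt y\int_1^3c\,\omega(c)\,e^{-yc^2}\,dc .$$

So $X$ has the law of $\sqrt V\,G$. Here $G$ is standard Gaussian, and the independent variance $V=1/(2Y)$ has density proportional to

$$v^{-2}\,e^{-1/(2v)}\,L\big(1/(2v)\big).\tag{7}$$

**Step 3: the variance is infinitely divisible.** Substitute $c^2-1=e^\tau$ and $y=e^\sigma$ in $m$. Since $\omega(c)^2=(4-(c-1)^2)/(c^2-1)$,

$$m(e^\sigma)=\tfrac12\,e^{\sigma/2-e^\sigma}\int_{-\infty}^{\log8}e^{\tau/2-e^{\sigma+\tau}}\sqrt{4-\big(\sqrt{1+e^\tau}-1\big)^2}\;d\tau .$$

The function $\sqrt{1+e^\tau}-1$ is nonnegative and convex, so its square is convex. The integrand is therefore jointly log-concave in $(\sigma,\tau)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), and the prefactor is log-concave. Hence $m(e^\sigma)$ is log-concave.

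Since $m(y)=O(\sqrt y\,e^{-y})$, Lemma A.2 shows that $L$ is HCM. The density (7) is then HCM, and $V$ is infinitely divisible by Bondesson's theorem.

Write $V$ in law as $V_1+V_2$, with $V_1,V_2$ i.i.d. and nonnegative. Set $Z_i=\sqrt{V_i}\,G_i$ with independent standard Gaussians $G_i$. Given $(V_1,V_2)$, the difference $Z_2-Z_1$ is a centered Gaussian of variance $V_1+V_2$. So it has the law of $X$, as required.

**Step 4: the tail.** Since $0<L(0)<\infty$, (7) gives $\mathbb P(V>v)\sim C/v$ for some $C>0$. For an infinitely divisible law on $[0,\infty)$, if either the law or its Lévy measure has a regularly varying tail, the two tails are asymptotically equal (Embrechts et al., 1979). The Lévy measure of $V_1$ is half that of $V$, so $\mathbb P(V_1>v)\sim C/(2v)$.

Conditioning on the Gaussian factor and using dominated convergence gives

$$z^2\,\mathbb P(X>z)\to C/2,\qquad z^2\,\mathbb P(Z_1>z)\to C/4.$$

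The relation between $x$ and $P$ in Step 1 gives $1-P(z)\sim z^{-2}$. Hence $C=2$, and $\mathbb P(Z_1>z)\sim\frac12z^{-2}$. ∎
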